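# The Price of Unrestricted Fixed Effects: Minimax Rates for Continuous Treatment Effects in Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Panel estimators of continuous treatment effects usually difference out the unit effects and then proceed as in a cross-section. We ask whether leaving these effects unrestricted slows the best attainable rate for the average partial derivative (APD), and we show that it does. Suppose there are $n$ units, $T$ periods and $q$ covariates, and the two nuisance functions have Hölder smoothness $s$ and $r$. Up to subpolynomial factors, fixed effects add the term $(nT^2)^{-(s+r)/q}$ to the minimax error. We prove this for heterogeneous nonlinear effects when the pooled distribution of the regressors is known to root-$n$ accuracy. We also prove it for a constant effect with arbitrary covariate distributions when $s,r\le1$. The lower bound holds with Gaussian errors, nearly uniform covariates and vanishingly small fixed effects. The matching estimators may use many more basis functions than observations, without sparsity.

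## 1 Introduction

Unit fixed effects make panel estimates of the effects of prices, pollution and weather credible. Klosin and Vilgalys (2022) keep these effects unrestricted while learning the rest of the regression flexibly. They first-difference the data and de-bias the APD with a Riesz representer that is itself a first difference. Their rate condition is the cross-sectional one: the product of the two first-stage errors must be $o_p(n^{-1/2})$. This suggests that unrestricted fixed effects cost at most a constant factor in precision. We ask whether that is true of the best possible estimator.

The answer has three parts. Throughout, $\xi=(s+r)/q$ and $N=nT$.

Our first contribution is a lower bound. With unrestricted fixed effects, no estimator improves on the rate $(nT^2)^{-\xi}$ by a polynomial factor. This holds even when the treatment effect is constant and the pooled treatment is, up to negligible error, standard normal and independent of the covariates. Without fixed effects, such a design gives root-$n$ estimation at every smoothness level.

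Our second contribution is an estimator that attains the bound. It keeps the de-biased score of Klosin and Vilgalys and estimates the Riesz representer by a fixed-point iteration across folds of units. The dictionary can have order $nT^2/\log n$ terms. We prove an asymptotically linear expansion.

Our third contribution is to determine minimax exponents with and without fixed effects in two models. In both, fixed effects change the exponent exactly when $T$ is polynomially smaller than
$$n^{1/(4\xi)-1/2}.$$
For a constant effect, least squares with unit dummies and covariate-cell dummies attains the optimal exponent.

A count explains the quantity $nT^2$. Two observations in the same small covariate cell can be compared with little confounding. With $k\gg N$ cells there are about $N^2/k$ such coincidences, and the fixed effects use up $n$ of them. The finest usable partition therefore has about $N^2/n=nT^2$ cells. The lower bound shows that this limit applies to all estimators.

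Existing work on machine learning in panels gives sufficient conditions for root-$n$ inference (Belloni et al. 2016; Semenova et al. 2023; Clarke and Polselli 2023; Wu, Sun and Xiao 2026). Cattaneo, Jansson and Newey (2018) allow fixed effects and a number of series terms proportional to $N$. Liu et al. (2017) allow nearly as many terms as independent observations. Verdier (2020) studies regressions with two sparse sets of dummies. We know of no earlier appearance of the rate $(nT^2)^{-\xi}$, and of no lower bound separating the minimax exponents with and without additive unit effects in these models.

Our benchmarks are cross-sectional. A known design permits root-$n$ estimation by weighting (Stoker 1986; Robins and Ritov 1997). The rate $N^{-2\xi/(1+2\xi)}$ and the comparison of nearby pairs are due to Robins et al. (2008, 2009). A rough covariate density can slow related problems (Aronow and Lopatto 2026; Hou and Li 2026). The loss found here occurs with an essentially uniform pooled density.

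Several of our tools have precedents. The iteration resembles the polynomial expansions of Robins et al. (2008) and Kong and Valiant (2018), and it uses the averaging of Polyak and Juditsky (1992). Aronow and Lopatto (2026) also use squared partitions of unity and match moments on small connected components. Hiding latent labels in a tree-like graph is familiar from block models (Mossel, Neeman and Sly 2015). Our construction adds Gaussian unit types that make treatments and outcomes exactly independent on every small tree.

Section 2 gives the model and the estimator, and Section 3 gives the lower bound. Section 4 applies both to obtain minimax rates, and Section 5 concludes. Proofs are in the appendices.

## 2 Estimation

### 2.1 Notation and Definitions

We observe $Y_{it}$ and $Z_{it}=(D_{it},X_{it})\in\mathbb R\times[0,1]^q$ for $i\le n$ and $t\le T$. Limits are taken as $n\to\infty$ along any sequence $T=T_n\ge2$. Write $\Delta v(Z_{it})=v(Z_{it})-v(Z_{i,t-1})$ and $T'=\lfloor T/2\rfloor$.

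We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Hölder norm $\|\cdot\|_{C^s}$ is the supremum norm when $s=0$. We fix $s>0$ and $r\ge0$. Constants $c,C$ never depend on $n$, $T$ or the size of a dictionary.

For a class $\mathcal P$, the minimax error $\mathcal R(\mathcal P)$ is the infimum of those $x$ for which some estimator satisfies $\sup_{P\in\mathcal P}P(|\hat\tau-\tau_0|>x)\le1/10$. We write $x\approx y$ if $x/y=N^{o(1)}$.

### 2.2 Model

The model and the parameter of interest are
$$Y_{it}=a_i+\gamma_0(Z_{it})+\varepsilon_{it},\qquad \tau_0=E[\partial_d\gamma_0(Z_{it})].$$

**Assumption 1** (sampling). Units are i.i.d. Each has an unobserved type $\theta_i$, and $a_i$ is an arbitrary function of it. Given $\theta_i$, the pairs $(Z_{it},\varepsilon_{it})$ are i.i.d. over $t$, and $E[\varepsilon_{it}\mid\theta_i,Z_{it}]=0$.

In a weather application, the type includes a county's climate, and each year's weather is a draw from that climate. We call the unconditional law of $Z_{it}$ the *pooled law*.

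#### 2.2.1 First-differences

Differencing leads to the semi-inner product
$$\langle u,v\rangle=\tfrac12E[\Delta u\,\Delta v]=E[\operatorname{cov}(u(Z),v(Z)\mid\theta)],\qquad \|v\|_\Delta^2=\langle v,v\rangle .$$
The Riesz representer is $\alpha_0=\frac12\Delta h_0$, where
$$\langle h_0,v\rangle=E[\partial_dv(Z)].\tag{1}$$

We study two classes satisfying Assumption 1. In each, $L$ is a sufficiently large constant.

**Example 1** (heterogeneous nonlinear effects). Fix $J\ge1$. Let $\mathcal V$ consist of the functions $\sum_{j=0}^Jd^jv_j(x)$ with $v_j\in L_2([0,1]^q)$. The class $\mathcal P$ is defined by four conditions.

(a) The functions $\gamma_0,h_0$ lie in $\mathcal V$, and their coefficients have $C^s$ and $C^r$ norms, respectively, at most $L$. Equation (1) holds on $\mathcal V$.

(b) Given $\theta$, $X$ has a density bounded by $L$, and $E[D^{4J}+\varepsilon^4\mid\theta,X]\le L$.

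(c) There is within-unit variation: $\|v\|_\Delta^2\ge\operatorname{var}(v(Z))/L$ on $\mathcal V$.

(d) The pooled law is close to $\mathcal N(0,1)\times\text{Uniform}$. If $f$ is the pooled density of $X$ and $0\le j\le2J$, then $f(x)E[D^j\mid X=x]$ is everywhere within $n^{-1/2}$ of the $j$th standard normal moment.

The subclass with $a_i=0$ is $\mathcal P^0$.

**Example 2** (constant effect). Let $0<s,r\le1$. The class $\mathcal L$ consists of the models
$$Y_{it}=a_i+\tau_0D_{it}+g(X_{it})+\varepsilon_{it},\qquad D_{it}=c_i+\pi(X_{it})+V_{it},\tag{2}$$
where $c_i$ is a function of $\theta_i$ and $\|g\|_{C^s},\|\pi\|_{C^r}\le L$. Given $(\theta,X)$, $V$ has mean zero, variance at least $1/L$ and fourth moment at most $L$. Also $E[\varepsilon^2\mid\theta,Z]\le L$. The covariate distributions are arbitrary and unknown. The subclass with $a_i=c_i=0$ is $\mathcal L^0$.

### 2.3 Two-Stage Estimator

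#### 2.3.1 Regression Function and Pooled Law

The first stage supplies a working version $\tilde F$ of the pooled law. We standardize a dictionary $b=(b_1,\dots,b_p)'$ to have mean zero and identity covariance under $\tilde F$, and we set $\tilde M=\int\partial_db\,d\tilde F$.

The first stage also supplies a pilot regression $\tilde\gamma=b'\tilde\beta$, which may be a Lasso fit or zero. These objects are either given or trained on separate units, and we treat them as fixed.

#### 2.3.2 De-biasing term

Let $\mu_i=E[b(Z_{it})\mid\theta_i]$ and $K=E[\mu_i\mu_i']$. The Gram matrix of the differenced dictionary is $\langle b,b'\rangle=E[bb']-K$. If $\tilde F$ is correct, equation (1) restricted to the dictionary reads
$$\rho=\tilde M+K\rho .$$
The matrix $K$ is the nuisance parameter introduced by differencing. The pooled law does not determine it.

Let $b_i^o$ and $b_i^e$ average $b(Z_{it})$ over the odd and the even periods $t\le2T'$. Form $2S$ disjoint folds of $\lfloor n/(4S)\rfloor$ units. Let $\hat K_j$ be the average of $b_i^o(b_i^e)'$ over fold $j$, which is unbiased for $K$. Set
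$$\hat\rho_0=0,\qquad \hat\rho_j=\tilde M+\hat K_j\hat\rho_{j-1},\qquad \hat\rho=\frac1S\sum_{j=S+1}^{2S}\hat\rho_j .$$

#### 2.3.3 De-Biased Estimator

**Score.** For each unit, define
$$\psi_i(\rho)=\frac1{T'}\sum_{t\text{ even}}\Big\{\partial_d\tilde\gamma(Z_{it})+\tfrac12\rho'\Delta b(Z_{it})\big(\Delta Y_{it}-\Delta\tilde\gamma(Z_{it})\big)\Big\}.$$

**Estimator.** Let $I_0$ contain the units outside the $2S$ folds, so that $|I_0|\ge n/2$. The estimator $\hat\tau$ is the average of $\psi_i(\hat\rho)$ over $I_0$. Let $\hat V$ be the corresponding sample variance.

#### 2.3.4 Asymptotic Normality

Write $U=\gamma_0(Z)-\tilde\gamma(Z)+\varepsilon$.

**Assumption 2** (dictionary). Equation (1) holds for $v=\gamma_0,b_1,\dots,b_p$. For some $L\ge2$ and $\delta\le1/(2L)$:

(i) $\|E[bb']-I\|\le\delta$, $|E[\partial_db]-\tilde M|\le\delta$ and $|\tilde M|\le L$;

(ii) $K\preceq(1-1/L)I$;

(iii) almost surely $E[(1+U^2)bb'\mid\theta]\preceq LI$ and $E[U^2\mid\theta]\le L$, and $E[(\partial_d\tilde\gamma)^2]\le L$.

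Define the two approximation errors and the pilot error by
$$e_\gamma=\min_\beta\|\gamma_0-b'\beta\|_\Delta,\qquad e_\alpha=\min_\rho\|h_0-b'\rho\|_\Delta,\qquad e_0=\|\gamma_0-\tilde\gamma\|_\Delta .$$
Let $\rho^*=(I-K)^{-1}\tilde M$ and $\psi_i=\psi_i(\rho^*)$.

**Theorem 2.1** (asymptotic linearity). *Under Assumptions 1 and 2 there are $c,C>0$, depending only on $L$, with the following property. If $S\ge2L\log n$ and*
$$\eta:=\frac Sn\Big(1+\frac p{T^2}\Big)\le c,$$
*then $E\psi_i^2\le C$ and*
$$\hat\tau-\tau_0=\frac1{|I_0|}\sum_{i\in I_0}(\psi_i-E\psi_i)+\mathrm{Rem},$$
$$(E\,\mathrm{Rem}^2)^{1/2}\le C\Big\{e_\gamma e_\alpha+(\delta+n^{-1/2})e_0+\sqrt{\eta/n}\Big\}.$$
*Suppose in addition that the last bound is $o(n^{-1/2})$, that $\psi_i^2$ is uniformly integrable, and that $\operatorname{var}\psi_i$ is bounded away from zero. Then $(|I_0|/\hat V)^{1/2}(\hat\tau-\tau_0)\to_d\mathcal N(0,1)$.*

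The usual product of estimation errors appears only as $\delta e_0$, where $\delta$ concerns the pooled law. The fixed-effects representer enters through its approximation error, and $p$ can be of order $nT^2/\log n$.

## 3 Lower Bound

**Theorem 3.1** (cost of fixed effects). *Fix $\epsilon>0$. For large $n$ there are numbers $\tau\ge(nT^2)^{-\xi-\epsilon}$ and $\sigma\to1$, and two priors on models of the form (2), such that:*

1. *The slope is $\tau$ under the first prior and $-\tau$ under the second.*
2. *The total variation distance between the two induced laws of the data tends to zero.*
3. *The errors $V\sim\mathcal N(0,\sigma^2)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent of each other and of $(\theta,X)$.*
4. *Uniformly over both priors and all types, $|a_i|$, $|c_i|$, $\|g\|_{C^s}$ and $\|\pi\|_{C^r}$ tend to zero, and the density of $X$ given $\theta$ tends uniformly to one.*
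5. *Both priors are supported on $\mathcal P$. They are also supported on $\mathcal L$ when $0<s,r\le1$.*

*In particular, every estimator errs by at least $\tau$ with probability at least $1/2-o(1)$ in one of these models.*

In the construction, each unit has a slight preference for covariate values at which a hidden random field agrees with its type. The field varies on slightly more than $nT^2$ cells. At that resolution, the graph linking units to the cells they visit is a forest of small trees. On such trees, the confounding can be chosen to cancel the treatment effect and every other covariance between treatments and outcomes.

## 4 Application

We now apply these results to the two examples.

**Theorem 4.1** (heterogeneous nonlinear effects). *For all $s>0$ and $r\ge0$,*
$$\mathcal R(\mathcal P^0)\asymp n^{-1/2},\qquad \mathcal R(\mathcal P)\approx n^{-1/2}+(nT^2)^{-\xi}.$$
*The estimator of Section 2.3 has root mean squared error at most $C\{n^{-1/2}+(nT^2/\log n)^{-\xi}\}$ on $\mathcal P$.*

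The same term appears when nothing is known about the pooled law. Divide $[0,1]^q$ into $k$ equal cubes, and regress $Y$ on $D$, unit dummies and cube dummies.

**Theorem 4.2** (constant effect). *For $0<s,r\le1$,*
$$\mathcal R(\mathcal L^0)\approx N^{-1/2}+N^{-2\xi/(1+2\xi)},$$
$$\mathcal R(\mathcal L)\approx N^{-1/2}+N^{-2\xi/(1+2\xi)}+(nT^2)^{-\xi}.$$
*Let $k$ be the largest $q$th power not exceeding $\min\{nT^2/100,\ N^{2/(1+2\xi)}\}$. Then the dummy regression attains the second rate up to a constant.*

In both theorems, $(nT^2)^{-\xi}$ is the largest term exactly when $(nT^2)^{2\xi}<n$. Suppose $T\asymp n^a$. If $a>1/(4\xi)-1/2$, fixed effects leave the exponent unchanged and root-$n$ accuracy is attainable. If $a<1/(4\xi)-1/2$, they cost a power of $n$ and root-$n$ accuracy is impossible.

**Example 3** (eight Lipschitz controls). Let $q=8$ and $s=r=1$. With $T$ fixed, fixed effects slow the rate in Example 1 from $n^{-1/2}$ to $n^{-1/4}$. They slow the rate in Example 2 from $n^{-1/3}$ to $n^{-1/4}$. With $T$ growing, the panel lengths needed for root-$n$ accuracy are as follows, ignoring subpolynomial factors.

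| Approach | Remainder bound | Periods needed |
|---|---|---|
| Product of optimal first-stage rates | $N^{-1/5}$ | $n^{3/2}$ |
| Series with order $N$ terms | $N^{-1/4}$ | $n$ |
| Theorems 4.1 and 4.2 (optimal) | $(nT^2)^{-1/4}$ | $n^{1/2}$ |

## 5 Conclusion

Unrestricted fixed effects limit the resolution at which covariates can be controlled to about $nT^2$ cells. This leaves the rate unchanged when the nuisance functions are smooth or the panel is long. Otherwise every estimator loses a polynomial factor. In that regime, doubling the number of periods is worth as much as quadrupling the number of units.

We determine exponents and leave the subpolynomial factors open. The upper bounds use conditional independence over time and omit time effects. The lower bound applies to any larger class, including those with serial dependence and time-varying regression functions.

## References

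Aronow, P. M., and P. Lopatto. 2026. "Nearly-minimax variance estimation under rough random design." arXiv:2607.13170.

Belloni, A., V. Chernozhukov, C. Hansen, and D. Kozbur. 2016. "Inference in high-dimensional panel models with an application to gun control." *Journal of Business & Economic Statistics* 34.

Cattaneo, M. D., M. Jansson, and W. K. Newey. 2018. "Inference in linear regression models with many covariates and heteroscedasticity." *Journal of the American Statistical Association* 113.

Clarke, P. S., and A. Polselli. 2023. "Double machine learning for static panel models with fixed effects." arXiv:2312.08174.

Hou, Y., and Z. Li. 2026. "Minimax rates for pointwise CATE estimation: the role of design smoothness." arXiv:2610.18623.

Klosin, S., and M. Vilgalys. 2022. "Estimating continuous treatment effects in panel data using machine learning with a climate application." arXiv:2207.08789.

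Kong, W., and G. Valiant. 2018. "Estimating learnability in the sublinear data regime." *Advances in Neural Information Processing Systems* 31.

Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins. 2017. "Semiparametric efficient empirical higher order influence function estimators." arXiv:1705.07577.

Mossel, E., J. Neeman, and A. Sly. 2015. "Reconstruction and estimation in the planted partition model." *Probability Theory and Related Fields* 162.

Polyak, B. T., and A. B. Juditsky. 1992. "Acceleration of stochastic approximation by averaging." *SIAM Journal on Control and Optimization* 30.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart. 2008. "Higher order influence functions and minimax estimation of nonlinear functionals." In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Robins, J., and Y. Ritov. 1997. "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models." *Statistics in Medicine* 16.

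Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. 2009. "Semiparametric minimax rates." *Electronic Journal of Statistics* 3.

Semenova, V., M. Goldman, V. Chernozhukov, and M. Taddy. 2023. "Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence." *Quantitative Economics* 14.

Stoker, T. M. 1986. "Consistent estimation of scaled coefficients." *Econometrica* 54.

Verdier, V. 2020. "Estimation and inference for linear models with two-way fixed effects and sparsely matched data." *Review of Economics and Statistics* 102.

Wu, P., K. Sun, and Z. Xiao. 2026. "Double/debiased machine learning for continuous treatment effects in panel data with endogeneity." arXiv:2605.17910.

## Appendix A: Asymptotic Normality

### A.1 A Norm for the Iteration

When $p>N$, the iterates need not be accurate in the Euclidean norm. We use a weaker norm that still controls the score.

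Let
$$\chi_i=\frac1{2T'}\sum_{t\text{ even}}\Delta b(Z_{it})\,\Delta U_{it},\qquad \nu_i=E[\chi_i\mid\theta_i]=\operatorname{cov}(b,U\mid\theta_i),$$
so that $\psi_i(\rho)=\psi_i(0)+\rho'\chi_i$. Assumption 2(iii) and Cauchy–Schwarz give $|\mu_i|^2\le L$ and $|\nu_i|\le L$.

Given $\theta_i$, each of $b_i^o$, $b_i^e$ and $\chi_i$ averages $T'$ independent vectors with second moment matrix at most $CI$. Their conditional covariance matrices are therefore at most $(C/T)I$.

Put $\kappa=1-1/L$ and
$$W_0=K+E[\nu_i\nu_i']+I/T,\qquad W=\sum_{j\ge0}\kappa^{-j}K^jW_0K^j,\qquad |v|_W^2=v'Wv.$$

**Lemma A.1.** *We have $KWK\preceq\kappa W$ and $\|W\|\le C$. For fixed vectors $v,w$,*
$$E(v'b_i^e)^2+E(v'\chi_i)^2\le C|v|_W^2,\tag{3}$$
$$E|(\hat K_j-K)v|_W^2\le C\eta|v|_W^2,\tag{4}$$
$$E\{w'(\hat K_j-K)v\}^2\le C(S/n)|w|^2|v|_W^2.\tag{5}$$

*Proof.* The series converges because $\|K\|\le\kappa$, and $KWK=\kappa(W-W_0)$. The part of $W$ generated by $K+E[\nu_i\nu_i']$ has trace at most $L(L+L^2)$. The remaining part is at most $(L/T)I$. Thus $\|W\|\le C$ and $\operatorname{tr}W\le C(1+p/T)$.

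The conditional moment bounds and $W\succeq W_0$ give (3). They also give
$$E[|b_i^o|_W^2\mid\theta_i]\le\|W\||\mu_i|^2+\frac CT\operatorname{tr}W\le C(1+p/T^2).$$
The left side of (4) is at most $C(S/n)E[|b_i^o|_W^2(v'b_i^e)^2]$. Since $b_i^o$ and $b_i^e$ are conditionally independent, (4) follows from (3). For (5), use $E[(w'b_i^o)^2\mid\theta_i]\le L|w|^2$ in the same argument. ∎

### A.2 Proof of Theorem 2.1

**Iterates.** We have $|\rho^*|\le L^2$. Hence $|\rho^*|_W\le C$, and $E\psi_i^2\le C$ by (3). The error $x_j=\hat\rho_j-\rho^*$ satisfies
$$x_j=Kx_{j-1}+(\hat K_j-K)\hat\rho_{j-1}.\tag{6}$$
The last term has mean zero given the earlier folds. Lemma A.1 therefore gives
$$E|x_j|_W^2\le\kappa E|x_{j-1}|_W^2+C\eta\,(E|x_{j-1}|_W^2+1).$$
Choose $c$ so that $C\eta\le1/(2L)$. Then $E|x_j|_W^2\le C(e^{-j/(2L)}+\eta)$. Since $e^{-S/(2L)}\le1/n\le\eta$,
$$\max_jE|\hat\rho_j|_W^2\le C,\qquad E|\hat\rho-\rho^*|_W^2\le C\eta.\tag{7}$$

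**Stochastic remainder.** Let $\nu=E\chi_i=\langle b,\gamma_0-\tilde\gamma\rangle$, so that $|\nu|\le Ce_0$. Let $\bar\chi$ be the average of $\chi_i$ over $I_0$. Then
$$\mathrm{Rem}=(\hat\rho-\rho^*)'(\bar\chi-\nu)+(\hat\rho-\rho^*)'\nu+(E\psi_i-\tau_0).$$
By independence, (3) and (7), the first term has second moment at most $C\eta/n$.

Iterating (6) expresses the second term as
$$-\frac1S\sum_{j=S+1}^{2S}\nu'K^j\rho^*+\frac1S\sum_{l=1}^{2S}w_l'(\hat K_l-K)\hat\rho_{l-1},\qquad w_l=\sum_{j=\max(l,S+1)}^{2S}K^{j-l}\nu .$$
The first part is $O(|\nu|/n^2)$. The second is a sum of martingale differences with $|w_l|\le L|\nu|$. By (5) and (7), its second moment is at most $C|\nu|^2/n$.

**Bias.** Let $Q=\langle b,b'\rangle\succeq I/(2L)$ and $\rho_0=Q^{-1}E[\partial_db]$. We have $Q\rho^*=\tilde M+(E[bb']-I)\rho^*$, so $|\rho^*-\rho_0|\le C\delta$.

By (1), $b'\rho_0$ is the projection of $h_0$ on the dictionary, and
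$$E\psi_i-\tau_0=(\rho^*-\rho_0)'\nu-\langle h_0-b'\rho_0,\ \gamma_0-\tilde\gamma\rangle .$$
By orthogonality, $\tilde\gamma$ can be replaced in the last term by the best approximation to $\gamma_0$. The bias is thus at most $C\delta e_0+e_\alpha e_\gamma$. This proves the remainder bound.

**Normality.** The additional conditions force $\eta\to0$. By (3) and (7), $E\{\psi_i(\hat\rho)-\psi_i\}^2\le C\eta\to0$ for $i\in I_0$. Uniform integrability then gives both $\hat V-\operatorname{var}\psi_i\to_p0$ and the Lindeberg condition. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Construction

Put $\beta=\epsilon/(2\xi)$ and fix an integer $m\ge2$ with $m\beta>1$. Let
$$\ell=\lceil(nT^2)^{(1+\beta)/q}\rceil,\qquad k=\ell^q,\qquad \Lambda=\log k .$$

**Field.** Fix a smooth function $\phi$ supported in $[-1,1]^q$ with $\sum_{j\in\mathbb Z^q}\phi(x-j)^2=1$. For independent $\zeta_j\sim\mathcal N(0,I_m)$, define
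$$\zeta(x)=\sum_j\phi(\ell x-j)\,\zeta_j,\qquad x\in[0,1]^q.$$
We keep only the $O(k)$ indices that contribute. Each $\zeta(x)$ is $\mathcal N(0,I_m)$. The covariance between $\zeta(x)$ and $\zeta(x')$ is a scalar multiple of $I_m$. It vanishes unless $|x-x'|_\infty\le2/\ell$, in which case we call the points *near*.

**Types and covariates.** Let $\lambda_a=a\Lambda^{-6}$ for $a=1,\dots,m$, and let $\Gamma=\operatorname{diag}(\sqrt{\lambda_a})$. Write $\varphi$ for the $\mathcal N(0,I_m)$ density.

Let $H(\theta,z)\varphi(\theta)\varphi(z)$ be the density of two jointly Gaussian standard vectors with cross-covariance $\Gamma$. Explicitly,
$$\log H(\theta,z)=\sum_a\Big\{\frac{2\sqrt{\lambda_a}\,\theta_az_a-\lambda_a(\theta_a^2+z_a^2)}{2(1-\lambda_a)}-\frac12\log(1-\lambda_a)\Big\}.\tag{8}$$
The kernel $H$ integrates to one against $\varphi$ in either argument. Also $\iint H^2\varphi\varphi=\prod_a(1-\lambda_a)^{-1}\le2$ for large $n$.

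Given the field, put $w(\theta)=\int H(\theta,\zeta(x))\,dx$. Draw each type from the density $\varphi w$. Draw its covariates from the density $H(\theta,\zeta(x))/w(\theta)$.

**Treatments and outcomes.** Let $\omega_a=(-1)^{m-a}\binom{m-1}{a-1}$. These are finite-difference weights of order $m-1$, so
$$\sum_a\omega_a\lambda_a^j=0\quad(0\le j\le m-2),\qquad \sum_a\frac{\omega_a}{1-\lambda_a}=\frac{(m-1)!\,\lambda_1^{m-1}}{\prod_a(1-\lambda_a)}.\tag{9}$$
Define $u,v\in\mathbb R^m$ by
$$u_a=\ell^{-r}\Lambda^{-2},\qquad v_a=\frac{\ell^{-s}\Lambda^{-2}\omega_a}{\sqrt a\,(1-\lambda_a)^2}.$$
With $\varsigma=k^{-\xi}\Lambda^{-7}$, these satisfy
$$u_av_a\sqrt{\lambda_a}\,(1-\lambda_a)^2=\varsigma\omega_a.\tag{10}$$
Set
$$\sigma^2=1-u'(I-\Gamma^2)u,\qquad \tau=\frac{\varsigma}{\sigma^2}\sum_a\frac{\omega_a}{1-\lambda_a}\asymp k^{-\xi}\Lambda^{-6m-1}.$$
For large $n$, $\tau\ge(nT^2)^{-\xi-\epsilon}$.

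For an observation $e=(i,t)$, let
$$A_e=u'\{\theta_i-\Gamma\zeta(X_e)\},\qquad B_e=v'\{\zeta(X_e)-\Gamma\theta_i\}.$$
With errors as in part 3 of the theorem, put
$$D_e=A_e+V_e,\qquad Y_e=B_e+\tau V_e+\varepsilon_e.\tag{11}$$
This is model (2) with slope $\tau$ and
$$c_i=u'\theta_i,\quad \pi=-u'\Gamma\zeta,\quad a_i=-(v'\Gamma+\tau u')\theta_i,\quad g=(v'+\tau u'\Gamma)\zeta .$$
Let $\mathbb P$ denote the resulting joint law of the field, the types and the data.

**Priors.** For the first prior, condition the field on $\max_j|\zeta_j|\le\Lambda$. Given the field, condition the type distribution on $|\theta|\le\Lambda$.

Each $\theta_i$ is marginally standard normal under $\mathbb P$. The truncations therefore change $\mathbb P$ by at most $C(k+n)e^{-\Lambda^2/4}=o(1)$ in total variation.

The second prior is obtained by replacing $Y$ with $-Y$. Parts 1 and 3 hold by construction.

### B.2 Membership in the Classes

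After truncation, $\|\zeta\|_{C^y}\le C\ell^y\Lambda$ for $y\in\{0,r,s\}$. Hence $|a_i|$, $|c_i|$, $\|g\|_{C^s}$ and $\|\pi\|_{C^r}$ are $O(1/\Lambda)$. By (8), $H(\theta,\zeta(x))=1+O(1/\Lambda)$ uniformly, and the same holds for $w$. This proves part 4, membership in $\mathcal L$, and condition (b) of Example 1.

For (a), take $h_0=(d-\pi(x))/\sigma^2$. For $y\in\mathcal V$, Stein's identity gives $\langle h_0,y\rangle=E[Vy(Z)]/\sigma^2=E[\partial_dy]$.

For (c), part 4 shows that, uniformly in $\theta$ and $y\in\mathcal V$, $E[y^2\mid\theta]$ is $1+o(1)$ times the second moment of $y$ under $\mathcal N(0,1)\times\text{Uniform}$. Apply this to $y$ minus a constant and minimize over the constant. We obtain $\operatorname{var}(y\mid\theta)\ge(1-o(1))\operatorname{var}y$.

For (d), fix a truncated field and first leave the type untruncated. The joint density of $(\theta,X)$ is then $\varphi(\theta)H(\theta,\zeta(x))$. Thus $X$ is uniform, and $\theta-\Gamma\zeta(X)\sim\mathcal N(0,I-\Gamma^2)$ independently of $X$. It follows that $D$ is exactly standard normal and independent of $X$.

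The event $|\theta|>\Lambda$ has probability $O(e^{-\Lambda^2/4})$ given any $X=x$. By Cauchy–Schwarz, truncation changes the quantities in (d) by $O(e^{-\Lambda^2/8})=o(n^{-1/2})$. This proves part 5.

### B.3 Reduction to a Forest

A *cluster* is a connected component of the observations under the relation of having near covariates. Form the bipartite multigraph on units and clusters in which each observation joins its unit to its cluster. Let $\mathcal F$ be the event that this graph is a forest with at most $m$ units in each component. It depends only on the covariates.

**Lemma B.1.** $\mathbb P(\mathcal F)\to1$.

*Proof.* Condition on a field and types that satisfy the truncation bounds. The covariates are then independent, with densities at most 2. Consider $j$ prescribed pairs that form a forest on the set of observations. Integrating out leaves shows that all these pairs are near with probability at most $(C/k)^j$.

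Choose a spanning tree of near pairs in each cluster. Regard each chosen pair as an edge between its two units. This gives a multigraph on the units, possibly with loops. It connects the same units as the bipartite graph and has the same value of edges minus vertices. One graph is therefore a forest exactly when the other is.

There are at most $(nT^2)^j$ choices of pairs forming a cycle of length $j\ge1$ on the units. The chosen pairs always form a forest on the observations. So the probability of a cycle is at most
$$\sum_{j\ge1}(CnT^2/k)^j\to0 .$$

A component with more than $m$ units contains a tree on $m+1$ units. This has probability at most
$$Cn^{m+1}T^{2m}k^{-m}\le C(nT^2)^{1-m\beta}\to0 .\qquad∎$$

Define a base law under which the field, standard normal types and uniform covariates are all independent. Write $i(e)$ for the unit of observation $e$. Relative to the base law, these variables have the following density under $\mathbb P$:
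$$\prod_iw(\theta_i)^{1-T}\prod_eH(\theta_{i(e)},\zeta(X_e)).$$
Let $\mathbb Q$ be the measure with density $1_{\mathcal F}\prod_eH(\theta_{i(e)},\zeta(X_e))$, with $(D,Y)$ again generated by (11).

Fix covariates in $\mathcal F$. Under the base law, the field values in different clusters are independent. Call $\theta_{i(e)}$ and $\zeta(X_e)$ the *endpoint variables* of edge $e$. Multiplying the base law by $\prod_eH$ gives the following scheme, for any choice of root in each tree.

- Draw the root's variables from their base law.
- On crossing an edge whose known endpoint variable is $y$, draw the other endpoint variable as $\Gamma y$ plus independent $\mathcal N(0,I-\Gamma^2)$ noise.
- On entering a cluster, draw its remaining field values from their base conditional law given the entry value.

This scheme defines a centered Gaussian probability law. In particular, $\mathbb Q$ has total mass at most one.

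**Lemma B.2.** $\int|d\mathbb P-d\mathbb Q|\to0$.

*Proof.* We have $d\mathbb Q/d\mathbb P=1_{\mathcal F}\prod_iw(\theta_i)^{T-1}$. Since $\mathbb Q$ has mass at most one, the distance is at most $2E_{\mathbb P}(1-d\mathbb Q/d\mathbb P)_+$. By Lemma B.1, it suffices to show that the negative part of $(T-1)\sum_i\log w(\theta_i)$ tends to zero in probability.

Given the field, the summands are i.i.d. with mean $\int\varphi w\log w\ge0$. Since $w\log^2w\le(w-1)^2$, their second moment is at most $\int\varphi(w-1)^2$.

For fixed $\theta$, the variables $H(\theta,\zeta(x))$ have mean one, and two of them are independent unless their points are near. Thus
$$E\int\varphi(w-1)^2\le(4/\ell)^q\iint H^2\varphi\varphi\le C/k .$$
Apply Chebyshev's inequality given the field and then average. For every $y>0$,
$$\mathbb P\Big\{(T-1)\sum_i\log w(\theta_i)<-y\Big\}\le\frac{CnT^2}{ky^2}\to0 .\qquad∎$$

### B.4 Exact Cancellation

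**Lemma B.3.** *Under $\mathbb Q$, given the covariates, the vectors $(D_e)$ and $(Y_e)$ are independent centered Gaussian vectors.*

*Proof.* They are jointly centered Gaussian, so it suffices to compute cross-covariances. For a single edge, (10) gives
$$\operatorname{cov}(A_e,B_e)=-u'\Gamma(I-\Gamma^2)v=-\varsigma\sum_a\frac{\omega_a}{1-\lambda_a}=-\tau\sigma^2 .$$
Hence $\operatorname{cov}(D_e,Y_e)=0$.

For $e\ne e'$ we have $\operatorname{cov}(D_e,Y_{e'})=\operatorname{cov}(A_e,B_{e'})$. This vanishes if the edges lie in different trees. Within a tree, deleting an edge leaves a unit side and a cluster side. There are three cases.

*Case 1: $e'$ lies on the cluster side of $e$.* Root the tree at the cluster of $e$. Then $A_e$ is a function of the fresh noise on $e$, so it is independent of $B_{e'}$.

*Case 2: $e$ lies on the unit side of $e'$.* Root the tree at the unit of $e'$. Then $B_{e'}$ is a function of the fresh noise on $e'$, so it is independent of $A_e$.

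*Case 3: neither holds.* A path of $2j+1$ edges, avoiding $e$ and $e'$, joins the unit of $e$ to the cluster of $e'$. Together with $e'$, it involves $j+2$ distinct units. Hence $j\le m-2$.

Root the tree at the unit of $e$. Up to fresh noises on $e$ and $e'$, which do not contribute to the covariance,
$$A_e=u'(I-\Gamma^2)\theta_{i(e)},\qquad B_{e'}=v'(I-\Gamma^2)\zeta(X_{e'}).$$
Along the path, each edge multiplies the conditional mean by $\Gamma$. Each move within a cluster multiplies it by a scalar. So for some scalar $c_{ee'}$,
$$\operatorname{cov}(A_e,B_{e'})=c_{ee'}\,u'(I-\Gamma^2)^2\Gamma^{2j+1}v=c_{ee'}\,\varsigma\sum_a\omega_a\lambda_a^j=0,$$
by (9) and (10). ∎

The distribution of the data under $\mathbb Q$ is therefore invariant under $Y\mapsto-Y$. By Lemma B.2 and the truncation bound, the laws induced by both priors are within $o(1)$ of it. This proves part 2. The final claim of Theorem 3.1 follows by using the sign of an estimator as a test between the priors. ∎

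## Appendix C: Minimax Rates

### C.1 Proof of Theorem 4.1

**Upper bound with fixed effects.** Take $\tilde F=\mathcal N(0,1)\times\text{Uniform}$ and $\tilde\gamma=0$. Consider the functions in $\mathcal V$ whose coefficients are polynomials of degree at most $\max(s,r)$ on each cube of a regular grid. Let $b$ be an $\tilde F$-orthonormal basis for those with $\tilde F$-mean zero.

We check Assumption 2, with a larger constant in place of $L$. For $v=b'\beta=\sum_jd^jv_j$, we have $\sum_j\int v_j^2\asymp|\beta|^2$.

- Condition (d) gives the first two bounds in (i), with $\delta=Cn^{-1/2}$. Stein's identity gives $|\tilde M|\le1$.
- Condition (c) gives $\beta'K\beta=Ev^2-\|v\|_\Delta^2\le(1-1/L+Cn^{-1/2})|\beta|^2$. This is (ii).
- Conditions (a) and (b) bound $E[(1+U^2)(1+D^{2J})\mid\theta,X]$. Together with the density bound, this gives (iii).

Taylor approximation gives $e_\gamma\le Cp^{-s/q}$ and $e_\alpha\le Cp^{-r/q}$, while $e_0\le C$. Choose $S\asymp\log n$ and $p\asymp nT^2/\log n$, with constants that meet the conditions of Theorem 2.1. The stated bound follows.

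**Upper bound without fixed effects.** Use $N^{-1}\sum_{i,t}D_{it}Y_{it}$. Its variance is $O(1/n)$. Under $\tilde F$, the functions $d\,\gamma_0(d,x)$ and $\partial_d\gamma_0(d,x)$ have equal means. By (d), the bias is therefore $O(n^{-1/2})$.

**Lower bounds.** Theorem 3.1 supplies the term $(nT^2)^{-\xi}$.

For the term $n^{-1/2}$, let $\theta\in\{-1,1\}$ with $P(\theta=1)=1/2+y$. Give $X$ the conditional density $1+\theta(x_1-1/2)$. Let $D$ and $\varepsilon$ be standard normal, independent of each other and of $(\theta,X)$. Take $a_i=0$, $\gamma_0=dx_1$ and $h_0=d$.

For $y=\pm c/\sqrt n$ with $c$ small, both models lie in $\mathcal P^0$. Condition (c) holds because each conditional density is at least a third of the pooled density. The target is $\tau_0=1/2+y/6$. Even if the types are observed, the Kullback–Leibler divergence between the two samples is $O(c^2)$. The two-point bound completes the proof. ∎

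### C.2 Proof of Theorem 4.2

**Degrees of freedom.** Condition on the types. Let $R$ be $N$ minus the number of occupied cubes. At most $2R$ observations share their cube with another observation. Let $\Pi$ project onto the orthogonal complement of all the dummies, so that $R-n\le\operatorname{rank}\Pi\le R$.

We claim that if $k\le nT^2/100$, then with probability tending to one uniformly,
$$\operatorname{rank}\Pi\ge R/4,\qquad R\ge cN^2/(N+k).\tag{12}$$
If $k\le N/4$, this is immediate from $R\ge N-k$ and $n\le N/2$.

Now let $k>N/4$. Let $n_j^o$ and $n_j^e$ count the observations in cube $j$ from odd and even periods $t\le2T'$. They are independent sums of independent Bernoulli variables, with a common mean $y_j$. Also $\sum_jy_j=nT'\ge N/3$.

We have $R\ge\sum_jn_j^o1\{n_j^e\ge1\}$. Jensen's inequality therefore gives
$$ER\ge\sum_jy_j(1-e^{-y_j})\ge\sum_j\frac{y_j^2}{1+y_j}\ge\frac{N^2}{3N+9k}\ge\frac{N^2}{21k}>4n .$$

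Deleting an observation lowers $R$ by one if it shares its cube, and otherwise leaves $R$ unchanged. The Efron–Stein inequality gives $\operatorname{var}R\le2ER$. Hence $R\ge ER/2>2n$ with probability at least $1-8/ER$. This proves (12).

**Upper bounds.** Condition also on covariates satisfying (12). Regard $g$ and $\pi$ as vectors of sample values. Subtracting cube means, which $\Pi$ annihilates, gives
$$|\Pi g|^2\le CRk^{-2s/q},\qquad |\Pi\pi|^2\le CRk^{-2r/q}.$$
The entries of $V$ are independent. So $V'\Pi V$ has mean at least $\operatorname{rank}\Pi/L$ and variance at most $C\operatorname{rank}\Pi$. Since $k,R\to\infty$, it follows that $|\Pi D|^2\ge cR$ with probability tending to one. Therefore
$$\hat\tau-\tau_0=\frac{\pi'\Pi g+V'\Pi g+D'\Pi\varepsilon}{|\Pi D|^2}=O_p(k^{-\xi}+R^{-1/2})=O_p\Big(k^{-\xi}+N^{-1/2}+\frac{\sqrt k}N\Big),$$
uniformly over $\mathcal L$. The stated choice of $k$ gives the rate.

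On $\mathcal L^0$, omit the unit dummies. Then $\operatorname{rank}\Pi=R$, and the argument needs only $k\to\infty$ and $N^2/k\to\infty$. Take $k\asymp N^{2/(1+2\xi)}$.

**Lower bounds.** Theorem 3.1 supplies the term $(nT^2)^{-\xi}$ on $\mathcal L$. Gaussian linear regression supplies the term $N^{-1/2}$ on $\mathcal L^0\subset\mathcal L$. The remaining term is the familiar cross-sectional one, and we include a short proof for our class.

Take independent uniform covariates and a scalar version of the field $\zeta$, with $k=\ell^q\asymp N^{2/(1+2\xi)}$ and $\Lambda=\log k$. Put $u=\ell^{-r}\Lambda^{-2}$, $v=\ell^{-s}\Lambda^{-2}$ and $\tau=uv$. With independent standard normal errors, let
$$D=u\zeta(X)+V,\qquad Y=\pm\{-v\zeta(X)+\tau V+\varepsilon\}.$$
The slopes are $\pm\tau$. Truncating the field as in Appendix B places both priors on $\mathcal L^0$ and changes the laws by $o(1)$.

Without truncation, and given the covariates, the two laws are centered Gaussian with covariance matrices $\Sigma_\pm\succeq cI$. These differ only in the entries $\operatorname{cov}(D_e,Y_{e'})$ for distinct near observations, and there by at most $2\tau$.

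The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\}\le C\|\Sigma_+-\Sigma_-\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Its expectation is at most $C\tau^2N^2/k=O(\Lambda^{-8})$. The priors are thus asymptotically indistinguishable, while $\tau=k^{-\xi}\Lambda^{-4}\approx N^{-2\xi/(1+2\xi)}$. ∎
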